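# Uniform Operational CQA without Automata: A Short Proof of the FPRAS for Primary Keys and Self-Join-Free Conjunctive Queries of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In operational consistent query answering (CQA), an inconsistent database is repaired by deleting conflicting facts step by step. Under the uniform semantics, an answer is rated by the fraction of the repairs in which it holds. Calautti, Livshits, Pieris, and Schneider proved that, for primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth, this fraction has a fully polynomial-time randomized approximation scheme (FPRAS), even when the query is part of the input. Their proof goes through alternating Turing machines with output and invokes an FPRAS for tree automata. We give a short proof of the same theorem that invokes no result on approximate counting. We run Yannakakis' semijoin algorithm on all repairs at once, keep a weighted table of the possible intermediate results, and thin this table at random after each step. An elementary variance bound for a single step controls the error of the whole run.

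## 1 Introduction

Consistent query answering (CQA) interprets a query over a database that violates its constraints by evaluating the query over the repairs of the database [3]. In the operational framework of Calautti, Libkin, and Pieris [7], a repair is the outcome of a process that resolves conflicts one at a time. For keys, each step takes two conflicting facts and deletes one or both. The *uniform* semantics [8] treats all outcomes alike and asks what fraction of them entail a given answer.

**Example 1.1.** Suppose that the first attribute of each relation is a key, and that the database consists of

$$\mathrm{Ship}(1,\mathrm{Rome}),\quad \mathrm{Ship}(1,\mathrm{Oslo}),\quad \mathrm{Depot}(\mathrm{Rome},\mathrm{open}),\quad \mathrm{Depot}(\mathrm{Rome},\mathrm{closed}),\quad \mathrm{Depot}(\mathrm{Oslo},\mathrm{open}).$$

Each of the two conflicts can be resolved in three ways, so there are nine repairs. The query with atoms $\mathrm{Ship}(x,y)$ and $\mathrm{Depot}(y,\mathrm{open})$ holds in the three repairs that ship to Oslo and in one of those that ship to Rome. The fraction is $4/9$. ∎

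Calautti, Livshits, Pieris, and Schneider [9] showed that this fraction admits an FPRAS in combined complexity for primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth. They put the input in a normal form, place the numerator in a counting class $\mathsf{SpanTL}$ defined via alternating machines, and reduce that class to counting the trees accepted by a tree automaton. The approximation itself comes from the FPRAS of Arenas, Croquevielle, Jayaram, and Riveros [4], whose proof is substantial. The earlier result of van Bremen and Meel [6] on probabilistic databases rests on the same FPRAS. Our goal is a proof that stays short with the approximation included.

### 1.1 Our Contributions

We reprove the main theorem of [9] under the same hypotheses (Theorem 3.3). Apart from the inequalities of Markov, Chebyshev, and Hoeffding, we quote only the standard fact, also used in [9], that a decomposition of the query can be found efficiently.

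The idea is as follows. The query can be evaluated by an expression of unions and semijoins that reads the choice made for each group of conflicting facts only once. To count exactly, we could record for each subexpression how many combinations of choices produce each possible result. These tables may be exponentially large. However, a match of the query needs at most one tuple of an intermediate result. So a light entry whose tuples are all heavily represented in the table accounts for a small share of the final count, whatever the rest of the expression does. We discard most such entries at random and scale up the survivors.

The machinery behind [9] has been simplified since it appeared. Meel and de Colnet [13] gave an FPRAS for decomposable (DNNF) circuits and context-free grammars. Unbiased estimators were then found by Vatsa and Eiers [16] for both models, and by Sun and Meel [15] for grammars. The shortest earlier route that we know is to compile the problem into such a circuit, as is done for probabilistic databases in [2], and apply [16]. That estimator corrects for words with several derivations. Its second moment is bounded by averaging modified ("planted") runs over derivation trees and applying an injection lemma from [13].

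Our second-moment bound has the same shape as that of [16], but it needs no circuit, derivation trees, modified runs, or injection lemma. Every repair has exactly one result at each subexpression, so nothing is counted twice. All weights are integers, and the error analysis only looks at one table at a time. The results of [4, 13, 15, 16] cover more general models, and we claim no improvement in running time.

Several ingredients are borrowed. The expression is Yannakakis' algorithm [17]. The thinning rule is sensitivity sampling [12], in essentially the form that Rafiey and Yoshida [14] use for coverage functions, and it is related to the estimator of Karp, Luby, and Madras [11]. The closest work in design is that of Bhattacharyya, Cormode, Fu, and Meel [5] on total variation distance. They also alternate products with sparsification along a tree, and their analysis for mixtures tracks the effect of each step on the final value. They preserve absolute values of linear forms by means of Lewis weights. What we add is the observation that, for unions and semijoins, the elementary inequality (1) below suffices.

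## 2 Preliminaries

**Relational Databases.** An *atom* has the form $R(t_1,\dots,t_n)$, where $R$ is a relation name of arity $n$ and each $t_i$ is a constant or a variable. We write $\mathsf{var}(\alpha)$ for the variables of an atom $\alpha$. A *fact* is an atom without variables, and a *database* is a finite set of facts. Arities are not assumed to be bounded.

**Key Constraints.** A set $\Sigma$ of *primary keys* gives each relation name at most one key, that is, a set of its positions. Two distinct facts *conflict* if they have the same relation name, this name has a key, and they agree on the key. A database is *consistent* if no two of its facts conflict. Being equal or in conflict is an equivalence relation on a database, and its classes are the *blocks*.

**Conjunctive Queries.** An *assignment* maps a finite set of variables to constants, and acts on atoms by substitution. A *conjunctive query* (CQ) $Q(\bar x)$ is a non-empty finite set of atoms together with a tuple $\bar x$ of its variables, the *answer variables*. We write $\bar c\in Q(D)$ if some assignment sends $\bar x$ to $\bar c$ and every atom of $Q$ into $D$. If $\bar x$ is empty, then $Q$ is *Boolean* and we write $D\models Q$ instead. The class $\mathsf{SJF}$ consists of the *self-join-free* CQs, in which no relation name occurs twice.

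A *generalized hypertree decomposition* of a Boolean CQ $Q$ is a tree in which every node $v$ has a set $\chi(v)$ of variables and a set $\lambda(v)$ of atoms of $Q$, such that:

- for every atom $\alpha$, some $\chi(v)$ contains $\mathsf{var}(\alpha)$;
- for every variable $y$, the nodes with $y\in\chi(v)$ form a connected subtree;
- every variable of $\chi(v)$ occurs in an atom of $\lambda(v)$.

Its *width* is $\max_v|\lambda(v)|$. The class $\mathsf{GHW}_k$ consists of the CQs that have a decomposition of width at most $k$ when, as in [9], their answer variables are treated as constants.

**Proposition 2.1** ([1, 10])**.** *Fix $k>0$. Given a Boolean CQ in $\mathsf{GHW}_k$, one can compute a generalized hypertree decomposition of width at most $3k+1$ in polynomial time.*

## 3 Uniform Operational CQA

We use the definitions of [7, 8], specialized to primary keys.

**Definition 3.1 (Operational Repair).** An *operation* deletes a non-empty set $F$ of facts. It is *justified* if $F\subseteq\{f,g\}$ for two conflicting facts $f,g$ of the current database. A *complete repairing sequence* for $D$ is a sequence of justified operations that leads from $D$ to a consistent database, its *result*. These results are the *operational repairs* of $D$, and they form the set $\mathsf{ORep}(D,\Sigma)$. ∎

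The only *option* of a block with one fact is the block itself. The options of a larger block are its subsets of size at most one. The next observation is known [8, 9]; Appendix A contains its proof.

**Lemma 3.2.** *Under primary keys, the operational repairs of $D$ are exactly the unions of one option from each block.*

### 3.1 Problem of Interest

The *repair relative frequency* of a tuple $\bar c$ is

$$\mathsf{RF}(D,\Sigma,Q,\bar c)=\frac{|\{D'\in\mathsf{ORep}(D,\Sigma)\mid \bar c\in Q(D')\}|}{|\mathsf{ORep}(D,\Sigma)|}.$$

Each class $\mathsf Q$ of CQs gives a computational problem.

> **PROBLEM:** $\mathsf{OCQA}^{\mathsf{ur}}[\mathsf Q]$
>
> **INPUT:** A database $D$, primary keys $\Sigma$, a CQ $Q(\bar x)\in\mathsf Q$, and a tuple $\bar c$ of $|\bar x|$ constants.
>
> **OUTPUT:** $\mathsf{RF}(D,\Sigma,Q,\bar c)$.

An *FPRAS* for a non-negative function $f$ is a randomized algorithm that, given an input $I$, $\epsilon>0$, and $0<\delta<1$, returns a number within $\epsilon f(I)$ of $f(I)$ with probability at least $1-\delta$. Its running time must be polynomial in the encoding size $\|I\|$, in $1/\epsilon$, and in $\log(1/\delta)$. We prove the main theorem of [9]:

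**Theorem 3.3.** *For every fixed $k>0$, the problem $\mathsf{OCQA}^{\mathsf{ur}}[\mathsf{SJF}\cap\mathsf{GHW}_k]$ has an FPRAS.*

### 3.2 Plan of Attack

We first substitute $\bar c$ for $\bar x$, answering $0$ if a repeated variable would receive two different constants. This preserves both restrictions on the query, so we may assume that $Q$ is Boolean. By Lemma 3.2, the denominator is the product of the numbers of options of the blocks, and we compute it exactly.

It remains to approximate the numerator. Section 4 gives an FPRAS for a counting problem on expressions of unions and semijoins (Theorem 4.2). Section 5 writes the numerator as an instance of that problem (Theorem 5.1).

## 4 Counting over Query Plans

### 4.1 Plans

Two assignments are *compatible* if they agree wherever both are defined. A *relation* is a finite set of assignments. The *semijoin* $S\ltimes S'$ consists of the members of $S$ that are compatible with some member of $S'$.

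A *table* $w$ gives each relation $S$ a non-negative integer weight $w(S)$. The relations of positive weight are its *entries*, and their number $|w|$ is finite. A table is stored as the list of its entries, with weights in binary.

**Definition 4.1 (Plan).** A *plan* $P$ is an expression tree with binary operators $\cup$ and $\ltimes$, in which every leaf $x$ carries a table $w_x$. A *selection* picks an entry $S_x$ at each leaf $x$. Its *weight* is $\prod_x w_x(S_x)$, and its *result* is the value of the expression on the relations $S_x$. We write $\sharp P$ for the total weight of the selections whose result is non-empty. ∎

**Theorem 4.2.** *The function that maps a plan $P$ to $\sharp P$ has an FPRAS.*

Fix a plan $P$ with $n$ inner nodes. Let $U$ be the set of assignments that occur in its entries, and let $m=|U|$. Neither operator creates new assignments, so all relations in this section are subsets of $U$.

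### 4.2 Thinning a Table

Let $N\ge1$ be an integer. For a table $w$, an assignment $a\in U$, and a non-empty entry $S$, put

$$d(a)=\sum_{S'\ni a}w(S'),\qquad d_S=\min_{a\in S}d(a),\qquad r_S=\left\lceil\frac{d_S}{N\,w(S)}\right\rceil .$$

Since $d_S\ge w(S)>0$, we have $r_S\ge1$.

**Definition 4.3 (Thinning).** The random table $\mathsf{Thin}_N(w)$ is obtained as follows. Independently for each non-empty entry $S$, multiply its weight by $r_S$ with probability $1/r_S$, and delete the entry otherwise. The weight of the empty relation is unchanged. ∎

**Lemma 4.4.** *For $w'=\mathsf{Thin}_N(w)$, the following hold:*

1. *$\mathbb E\,|w'|\le Nm+1$.*
2. *Let $g$ be a non-negative function on the subsets of $U$ such that*
$$g(\{a\})\ \le\ g(S)\ \le\ \sum_{b\in S}g(\{b\})\qquad\text{whenever } a\in S. \tag{1}$$
*Put $Z=\sum_S w(S)g(S)$ and $Z'=\sum_S w'(S)g(S)$. Then $\mathbb E\,Z'=Z$ and $\operatorname{Var}Z'\le \frac mN Z^2$.*

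*Proof.* A non-empty entry $S$ survives with probability

$$\frac1{r_S}\ \le\ \frac{N\,w(S)}{d_S}\ \le\ N\sum_{a\in S}\frac{w(S)}{d(a)}.$$

When the last expression is summed over $S$, each $a$ with $d(a)>0$ contributes exactly $N$. Allowing one more entry for the empty relation gives item 1.

For item 2, the weight $w'(S)$ of a non-empty entry has mean $w(S)$ and variance $(r_S-1)\,w(S)^2\le w(S)\,d_S/N$. In particular, $\mathbb E\,Z'=Z$. The left half of (1) gives, for every $a$,

$$d(a)\,g(\{a\})\ \le\ \sum_{S\ni a}w(S)g(S)\ \le\ Z.$$

The right half then gives, for every non-empty entry $S$,

$$d_S\,g(S)\ \le\ \sum_{a\in S}d(a)\,g(\{a\})\ \le\ mZ.$$

By independence, summing over the non-empty entries,

$$\operatorname{Var}Z'\ \le\ \frac1N\sum_{S}w(S)g(S)\cdot d_S\,g(S)\ \le\ \frac mN Z^2. \qquad\square$$

The thinning rule does not depend on $g$. We will take $g$ to describe the part of the plan that has not been processed yet, and we never need to compute it.

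### 4.3 The Procedure $\mathsf{Estimate}$

> **Algorithm 1:** $\mathsf{Estimate}(P,N)$
>
> For each inner node $v$, in a fixed order with children before parents:
>
> 1. *Merge.* Let $\circ$ be the operator of $v$, and let $w_1,w_2$ be the tables of its children, which are leaves by now. Replace the subtree at $v$ by a leaf with the table
> $$w(S)=\sum_{S_1\circ S_2=S}w_1(S_1)\,w_2(S_2).$$
> 2. *Thin.* Replace $w$ by $\mathsf{Thin}_N(w)$, using fresh randomness.
>
> Return the total weight of the non-empty entries of the one remaining table.

**Lemma 4.5.** *The following hold:*

1. *$\mathsf{Estimate}(P,N)$ can be implemented with fair coins in expected time polynomial in $\|P\|$ and $N$.*
2. *Its output $X$ satisfies $\mathbb E\,X=\sharp P$ and $\mathbb E\,X^2\le(1+m/N)^n\,(\sharp P)^2$.*

*Proof.* Item 1 is a routine consequence of Lemma 4.4(1), and is checked in Appendix B. For item 2, let $P_i$ be the plan after $i$ iterations, so that $P_0=P$ and $X=\sharp P_n$. Condition on $P_i$ and consider the next node $v$.

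The merge only groups selections according to the value of the subexpression at $v$, so it preserves the count. Now fix a selection $\sigma$ at all leaves other than the new leaf $v$, and let $f_\sigma(S)$ be the value of the expression when $v$ is given the relation $S$. Then

$$\sharp P_i=\sum_S w(S)\,g(S),\qquad\text{where}\qquad g(S)=\sum_\sigma \mathrm{weight}(\sigma)\cdot\mathbf 1[f_\sigma(S)\ne\emptyset].$$

The same formula with $\mathsf{Thin}_N(w)$ in place of $w$ gives $\sharp P_{i+1}$.

Following the path from $v$ to the root, we see that $f_\sigma$ is a composition of maps $S\mapsto S\cup Y$, $S\mapsto S\ltimes Y$, and $S\mapsto Y\ltimes S$, with each $Y$ determined by $\sigma$. Each of these maps preserves binary unions. Hence

$$f_\sigma(S)=\bigcup_{a\in S}f_\sigma(\{a\})\qquad\text{for every } S\ne\emptyset .$$

Thus each indicator $\mathbf 1[f_\sigma(S)\neq\emptyset]$ satisfies (1), and so does their non-negative combination $g$. Lemma 4.4(2) yields

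$$\mathbb E[\sharp P_{i+1}\mid P_i]=\sharp P_i\qquad\text{and}\qquad\mathbb E[(\sharp P_{i+1})^2\mid P_i]\le\Big(1+\frac mN\Big)(\sharp P_i)^2 .$$

Taking expectations and iterating over $i$ proves item 2. $\square$

*Proof of Theorem 4.2.* We may assume $\epsilon\le1$. Let $N=\lfloor16nm/\epsilon^2\rfloor+1$. By Lemma 4.5(2),

$$\operatorname{Var}X\ \le\ \big(e^{\epsilon^2/16}-1\big)(\sharp P)^2\ \le\ \frac{\epsilon^2}{8}(\sharp P)^2 .$$

By Chebyshev's inequality, $|X-\sharp P|\le\epsilon\,\sharp P$ with probability at least $7/8$. If $\sharp P=0$, this holds because the variance is zero.

Let $\tau$ be the polynomial bound on the expected time from Lemma 4.5(1). We abort a run, returning $0$, if it exceeds $8\tau$ steps. By Markov's inequality, this happens with probability at most $1/8$. A run now takes polynomial time in the worst case and is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(1/\delta)\rceil$ independent runs is accurate with probability at least $1-\delta$. $\square$

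## 5 Combined Approximation

In view of Section 3.2 and Theorem 4.2, the next statement completes the proof of Theorem 3.3.

**Theorem 5.1.** *Fix $k>0$. Given a database $D$, primary keys $\Sigma$, and a Boolean CQ $Q\in\mathsf{SJF}\cap\mathsf{GHW}_k$, one can construct in polynomial time a plan $P$ with*

$$\sharp P=|\{D'\in\mathsf{ORep}(D,\Sigma)\mid D'\models Q\}|.$$

**Auxiliary Notions.** For an atom $\alpha$ and a set $F$ of facts, let $\alpha[F]$ be the set of assignments on $\mathsf{var}(\alpha)$ that send $\alpha$ into $F$. Each fact of $F$ contributes at most one assignment. The *constant leaf* $S$ has the single entry $S$, with weight $1$.

**The Plan of an Atom.** Attach each block to the atom of $Q$ with the same relation name, or to an arbitrary atom if there is none. Since $Q$ is self-join-free, every block is attached to exactly one atom, and every atom receives all the blocks with its relation name. A block $B$ attached to $\alpha$ gives a leaf with the table

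$$w_B(S)=\text{the number of options } O \text{ of } B \text{ with } \alpha[O]=S.$$

Let $P_\alpha$ be the union of these leaves and the constant leaf $\emptyset$.

**The Plan of the Query.** Compute a decomposition by Proposition 2.1 and root it. Place each atom $\alpha$ at one node $v$ with $\mathsf{var}(\alpha)\subseteq\chi(v)$.

Let $J_v$ consist of the restrictions to $\chi(v)$ of the assignments that send all atoms of $\lambda(v)$ into $D$. This relation refers to the original database, so it is the same for all repairs. It is computed in polynomial time by trying all choices of one fact for each of the at most $3k+1$ atoms of $\lambda(v)$.

If $\alpha_1,\dots,\alpha_p$ are the atoms placed at $v$, and $u_1,\dots,u_q$ are the children of $v$, define

$$P_v\ =\ J_v\ltimes P_{\alpha_1}\ltimes\cdots\ltimes P_{\alpha_p}\ltimes P_{u_1}\ltimes\cdots\ltimes P_{u_q},$$

where $J_v$ is a constant leaf and the semijoins associate to the left. Let $P$ be the plan of the root. It has one leaf per block, per atom, and per node of the decomposition, so it is built in polynomial time.

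*Proof of Theorem 5.1.* A repair $D'$ induces the selection that picks $\alpha[D'\cap B]$ at the leaf of each block $B$, where $\alpha$ is the atom to which $B$ is attached. Each block has exactly one leaf. Hence, by Lemma 3.2, the weight of a selection is the number of repairs that induce it.

Under the selection induced by $D'$, each $P_\alpha$ evaluates to $\alpha[D']$. Let $S_v\subseteq J_v$ be the value of $P_v$. It remains to show that $D'\models Q$ if and only if $S_{\mathrm{root}}\neq\emptyset$.

$(\Rightarrow)$ Let $h$ send all atoms of $Q$ into $D'$. We show from the leaves up that $h|_{\chi(v)}\in S_v$. This restriction lies in $J_v$ because $D'\subseteq D$. It is compatible with $h|_{\mathsf{var}(\alpha)}\in\alpha[D']$ for every atom $\alpha$ placed at $v$, and with $h|_{\chi(u)}\in S_u$ for every child $u$. So it survives all the semijoins in $P_v$.

$(\Leftarrow)$ Choose a member of $S_{\mathrm{root}}$. Going down the tree, choose for each node $v$ a member $h_v\in S_v$ compatible with the choice at its parent; the semijoins guarantee that one exists. The nodes containing a given variable are connected, so all the $h_v$ are restrictions of a single assignment $h$. If $\alpha$ is placed at $v$, then $h_v$ is defined on $\mathsf{var}(\alpha)$ and is compatible with a member of $\alpha[D']$. Therefore $h(\alpha)\in D'$. $\square$

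## 6 Concluding Remark

The proof uses only one property of repairs: they arise by choosing freely, in each block, from an explicit list of options. Removing the empty option therefore gives the FPRAS of [9] for classical subset repairs, again for primary keys and queries in $\mathsf{SJF}\cap\mathsf{GHW}_k$ with $k$ fixed. Under the same hypotheses, [9] also treats the semantics in which complete repairing sequences are equally likely. Appendix C recovers that result by recording lengths in the tables. We do not revisit the lower bounds of [9] or its results on the class $\mathsf{SpanTL}$.

## A Proof of Lemma 3.2

A fact that is alone in its block conflicts with nothing and is never deleted. A consistent database has at most one fact of each block. So every repair meets each block in an option.

Conversely, an operation affects a single block, and whether it is justified depends only on that block. It thus suffices to reach each option of a block with at least two facts. To reach $\{f\}$, delete the other facts one at a time; each of them conflicts with $f$. To reach $\emptyset$, delete single facts until two remain, and then delete both. $\square$

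## B Proof of Lemma 4.5(1)

**Size of the Numbers.** The total weight $W$ of a merged table is the product of the totals of $w_1$ and $w_2$. After thinning there are at most $2^m$ entries, each of weight at most $2W$, since $r_S\,w(S)\le w(S)+d_S/N$. So the bit length of the new total exceeds the sum of the bit lengths of the two old totals by at most $m+1$. By induction, every total has at most $L+n(m+1)$ bits, where $L$ is the sum of the bit lengths of the totals of the input tables. The integers $d(a)$ and $r_S$ are at most $W$.

**Coins.** To obtain probability $1/r$, draw $\lceil\log_2 r\rceil$ fair bits until they encode a number below $r$, and test whether this number is $0$. The expected number of attempts is at most two.

**Time.** Store relations as $m$-bit vectors. An iteration evaluates $|w_1||w_2|\le4^m$ pairs, sorts the results to collect equal ones, and thins the table. Given $w_1$ and $w_2$, its expected time is at most $(|w_1|+1)(|w_2|+1)$ times a fixed polynomial in $\|P\|$ and $N$.

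The tables $w_1$ and $w_2$ are independent, since they are computed from disjoint subtrees with separate coins. Each is either an input table or, by Lemma 4.4(1), has at most $Nm+1$ entries in expectation. Hence each of the $n$ iterations, and the final summation, takes polynomial expected time. $\square$

## C The Case of Uniform Sequences

This appendix is not needed for Theorem 3.3. It reproves the following further result of [9].

**Theorem C.1.** *Fix $k>0$. For primary keys and CQs in $\mathsf{SJF}\cap\mathsf{GHW}_k$, the fraction of complete repairing sequences whose result $D'$ satisfies $\bar c\in Q(D')$ has an FPRAS in combined complexity.*

*Proof.* As before, assume that $Q$ is Boolean. The complete sequences for $D$ are exactly the interleavings of complete sequences for its blocks. For a block $B$ and an option $O$, the number of sequences of length $j$ that lead from $B$ to $O$ is $t_O(|B\setminus O|,j)$, where $t_O(0,0)=1$,

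$$t_O(i,j)=i\,t_O(i-1,j-1)+\binom i2\,t_O(i-2,j-1)\qquad\text{if } i,j\ge1\text{ and } i+|O|\ge2,$$

and all other values are $0$. Indeed, the first operation deletes one or two of the $i$ facts outside $O$, and it is justified exactly when at least two facts of the block are present.

Use the expression of Section 5, but give each leaf one table $w^j$ for every length $0\le j\le|D|$. At the leaf of a block $B$ attached to $\alpha$, put

$$w^j(S)=\sum_{O\,:\,\alpha[O]=S}t_O(|B\setminus O|,j).$$

At a constant leaf, $w^0$ is the old table and the other tables are zero. A selection now picks a pair $(j_x,S_x)$ at every leaf $x$, and has weight

$$\Big(\sum_x j_x\Big)!\ \prod_x\frac{w_x^{j_x}(S_x)}{j_x!}.$$

The multinomial coefficient counts the interleavings. By the proof of Theorem 5.1, the total weight of the selections with non-empty result is therefore the numerator that we want. This total is preserved by the merge rule

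$$w^j(S)=\sum_{j_1+j_2=j}\binom j{j_1}\sum_{S_1\circ S_2=S}w_1^{j_1}(S_1)\,w_2^{j_2}(S_2).$$

A length with a non-zero table never exceeds the number of facts in the blocks below the node. The same rule with the relations ignored computes the denominator exactly in polynomial time.

After a merge, thin the tables $w^j$ independently. The count before thinning has the form $Z=\sum_jZ_j$ with $Z_j=\sum_Sw^j(S)g_j(S)$. Each $g_j$ is a non-negative combination of the indicators in the proof of Lemma 4.5, so it satisfies (1). By Lemma 4.4(2), the new count has conditional mean $Z$ and conditional variance at most $\frac mN\sum_jZ_j^2\le\frac mNZ^2$. Thus Lemma 4.5(2) holds as before.

In Appendix B, the bound on the number of entries at a leaf grows by a factor $|D|+1$, and the binomial coefficients add at most $|D|$ bits per merge. The expected time stays polynomial, and the proof of Theorem 4.2 applies. $\square$
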